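# ANTITHETIC COUPLING AND CRITICAL SLOWING DOWN IN CONDITIONALLY GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

## SUMMARY

We study two deterministic scan Gibbs samplers driven by antithetic random numbers. The target is a field with uniformly convex potentials which, given local latent variables, is Gaussian with a fixed sparse precision matrix $Q$. It need not be attractive, symmetric or close to normal. Call the eigenvalues of $Q^{-1}$ the relaxation times. For the slowest linear function, a long single run loses at least the order of the *largest* relaxation time against independent sampling. We prove that, in statistically homogeneous models, the antithetic pair loses at most a constant times the *mean* relaxation time, for every linear function and every run length. The bound holds on average over the data, for chains started in equilibrium and given a coupled burn-in. It has a counterpart for nonlinear additive functions. For homogeneous gradient fields on a torus of side $L$, the loss falls from order $L^2$ to $\mathcal O(\log L)$ in dimension two and to $\mathcal O(1)$ in higher dimensions. For arbitrary data on the torus it is $\mathcal O(L^{2-\alpha})$ with $\alpha>0$. The same upper bounds hold for antithetic Langevin diffusions with general smooth, uniformly convex potentials.

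KEYWORDS: Antithetic variables; Critical slowing down; Data augmentation; Gibbs sampler; Markov random fields; Stochastic homogenization.

## 1 INTRODUCTION

Frigessi, Gåsemyr & Rue (2000) proposed to estimate an expectation $\mathrm E(f)$ under a target $\pi$ from two Gibbs sampler chains $X^t$ and $Y^t$, the second driven by the complements of the uniform numbers that drive the first. After a burn-in of length $T_0$, the estimators

$$
\hat{\hat f}=\frac1{2T}\sum_{t=T_0+1}^{T_0+T}\big(f(X^t)+f(Y^t)\big)
\qquad\text{and}\qquad
\hat f=\frac1{2T}\sum_{t=T_0+1}^{T_0+2T}f(X^t)
\tag{1}
$$

cost the same. They proved that the first is at least as good when $\pi$ is attractive and $f$ is monotone. For linear $f$ they obtained variance $\mathcal O(T^{-2})$ under the normal and Ising models, where symmetry locks the chains into mirror images. They left open the size of the gain without symmetry, and whether there is any gain when attractivity fails too. Their heuristics suggested that the gain is insensitive to the speed of mixing.

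The question matters most when mixing is slow. On a lattice of side $L$, single site samplers for gradient fields need about $L^2$ sweeps for each effectively independent value of a large scale average. This is known as critical slowing down. A constant gain does little against it.

We show that for a broad class of asymmetric, non-attractive fields the gain grows as mixing deteriorates, and can cancel the slowing down of linear averages altogether. The reason is that a slow mode pools many local contributions. Its evolution is therefore nearly a linear function of the normal innovations, even when each local contribution is far from normal. Antithetic coupling removes this linear part exactly, without our having to know its coefficients. The work lies in bounding what remains.

Section 2 describes the models, which are conditionally Gaussian and uniformly convex. Section 3 contains the main result: under statistical homogeneity, and on average over the data, the coupling replaces the largest relaxation time by the mean one. Section 4 drops homogeneity and obtains, on lattices, a polynomial gain for every data set. Section 5 shows that slow linear functions of the two chains have correlation close to $-1$. Section 6 treats Langevin diffusions. Related work and limitations are discussed in Section 7, and all proofs are in the Appendix.

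## 2 THE MODEL AND THE ALGORITHM

There are $n$ *sites* $i$ and $m$ *terms* $e$. Let $A$ be an $m\times n$ matrix of rank $n$ with nonzero rows $a_e^\top$, having at most $r$ nonzero entries in each row and in each column. We scale the sites so that $Q=A^\top A$ has unit diagonal. The *relaxation times* are the eigenvalues of $Q^{-1}$. Their maximum and mean are

$$
\tau=\|Q^{-1}\|,\qquad \bar\tau=\frac1n\operatorname{tr}Q^{-1},\qquad 1\le\bar\tau\le\tau .
$$

Given measures $\nu_e$ on $\mathbb R$, the target is

$$
\pi(dx,dz)\propto\exp\big(-\tfrac12|z-Ax|^2\big)\,dx\prod_e\nu_e(dz_e).
\tag{2}
$$

Models of this form arise in half-quadratic image restoration (Geman & Yang, 1995) and in split Gibbs sampling (Vono, Dobigeon & Chainais, 2019). The marginal density of $x$ is proportional to $e^{-V}$, where

$$
V(x)=\sum_e\psi_e(a_e^\top x),\qquad \psi_e(s)=-\log\int e^{-(z-s)^2/2}\,\nu_e(dz).
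\tag{3}
$$

We assume throughout that the $\psi_e$ are finite and that, for some $\lambda>0$,

$$
\psi_e''(s)=1-\operatorname{Var}(z_e\mid a_e^\top x=s)\ge\lambda\qquad\text{for all }e,s.
\tag{4}
$$

Condition (4) holds if $\nu_e$ is strongly log-concave, possibly truncated. A half-normal $\nu_e$, for instance, gives a skew-normal term. It also holds for any probability measure on an interval of length less than two, discrete or not. A point mass gives a Gaussian term.

By (4) the centred conditional law of $z_e$ is sub-Gaussian with parameter one. Its third moment is $-\psi_e'''$, so $|\psi_e'''|\le8$. Write $\mu$ and $\Sigma$ for the mean and covariance of $x$. The Cramér–Rao inequality and that of Brascamp & Lieb (1976) give

$$
Q^{-1}\le\Sigma\le\lambda^{-1}Q^{-1}.
\tag{5}
$$

Sweep $t$ of the Gibbs sampler draws all components of $Z^t$ given $X^{t-1}$ and then updates $x_1,\dots,x_n$ one at a time. The numbering of the sites is arbitrary. Let $M$ be the lower triangular part of $Q$, diagonal included, and put $S(x,z)=A^\top(Ax-z)$. Then

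$$
M(X^t-X^{t-1})=-S(X^{t-1},Z^t)+\xi^t,
\tag{6}
$$

with independent standard normal vectors $\xi^t$. Under the coupling of Frigessi et al. (2000), the second chain $Y^t$ obeys (6) with its own latent variables and with innovations $-\xi^t$. This is all we use. The latent variables of the two chains may equally well be drawn with independent random numbers.

We assume that $X^0$ and $Y^0$ each have the marginal law of $x$. Their joint law is arbitrary, and $Y^0=X^0$ is allowed.

## 3 COMPARING VARIANCES FOR HOMOGENEOUS MODELS

We begin with the single chain. For $\ell\neq0$ put $\tau_\ell=\ell^\top Q^{-1}\ell/|\ell|^2$, which equals $\tau$ for the slowest mode.

**PROPOSITION 1** *For $f(x)=\ell^\top x$ and every $T\ge1$,*

$$
\operatorname{Var}(\hat f)\ge\frac{\tau_\ell}{\tau_\ell+2T}\operatorname{Var}_\pi(f).
\tag{7}
$$

Now let $\nu_e$, and hence $\psi_e=\psi_e(\cdot\,;\eta_e)$, depend on a real datum $\eta_e$. We write $\mathrm E$ and $\operatorname{Var}$ for moments given the data, and $\mathbb E$ for expectation including the data. Fix $\kappa\ge8$.

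**DEFINITION 1** *The model is homogeneous if the following hold.*

*(i) A group permutes the sites and the terms so that $A_{\gamma e,\gamma i}=A_{ei}$ and $\psi_{\gamma e}(\cdot\,;\cdot)=\psi_e(\cdot\,;\cdot)$ for each element $\gamma$. The law of $\eta$ is invariant, and every orbit of sites has at least $n/r$ elements.*

*(ii) The vector $\eta$ is a $\kappa$-Lipschitz function of a standard normal vector, and $\psi_e'$ and $\psi_e''$ are $\kappa$-Lipschitz in $\eta_e$.*

Only the law of the data is invariant. A realized target will typically have no symmetry.

**DEFINITION 2** *A function is additive, with nonrandom weights $h\in\mathbb R^m$, if*

$$
f(x)=\sum_eh_e\,\chi_e(a_e^\top x),
\tag{8}
$$

*where $\chi_e\in C^2$, $|\chi_e'|\le1$ and $|\chi_e''|\le\kappa$. In a homogeneous model we require $\chi_{\gamma e}=\chi_e$.*

Every linear function $\ell^\top x$ is additive, with $\chi_e(s)=s$ and $h=AQ^{-1}\ell$. In that case $|h|^2=\ell^\top Q^{-1}\ell\le\operatorname{Var}_\pi(f)$ by (5). Unless stated otherwise, $C$ denotes a constant depending only on $\lambda$, $r$ and $\kappa$.

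**THEOREM 1** *Suppose that the model (2)–(4) is homogeneous, and that the chains are coupled during a burn-in of length*

$$
T_0\ge r^2\lambda^{-1}\tau\log\tau .
\tag{9}
$$

*Then, for every additive $f$ and every $T\ge1$,*

$$
\mathbb E\operatorname{Var}(\hat{\hat f})\le\frac{C\bar\tau}{T}\,|h|^2 .
\tag{10}
$$

*In particular, for every $f(x)=\ell^\top x$ with $\ell\ne0$,*

$$
\mathbb E\,\frac{\operatorname{Var}(\hat{\hat f})}{\operatorname{Var}_\pi(f)}\le\frac{C\bar\tau}{T},
\qquad
\mathbb E\,\frac{\operatorname{Var}(\hat{\hat f})}{\operatorname{Var}(\hat f)}\le C\bar\tau\Big(\frac1{\tau_\ell}+\frac1T\Big).
\tag{11}
$$

The theorem has no smallness assumption: any $\lambda>0$ is allowed. Nor does it restrict the signs of the interactions.

Our main example is the *lattice model*. Its sites form the torus $(\mathbb Z/L\mathbb Z)^d$. Up to a common scale factor, the linear forms attached to site $i$ are the $d$ forward differences of $x$ at $i$ and the form $x_i/L$. We allow finitely many further stencils, fixed as $L$ grows, whose coefficients sum to zero. Second differences are an example. The joint target is not attractive as soon as one difference carries a nondegenerate $z_e$, since that variable increases with one site and decreases with another.

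The relaxation time at frequency $k\in(-\pi,\pi]^d$ is of order $(|k|^2+L^{-2})^{-1}$. Thus $\tau\asymp L^2$, while $\bar\tau$ is of order $L$, $\log L$ or $1$ according as $d=1$, $d=2$ or $d\ge3$. Table 1 shows the consequences.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Single chain, slowest mode, $T\ge L^2$: at least | $L^2$ | $L^2$ | $L^2$ |
| Antithetic pair, any linear $f$, any $T$: at most | $L$ | $\log L$ | $1$ |

TABLE 1: Orders of $T$ times the variance of the estimator, divided by $\operatorname{Var}_\pi(f)$ and averaged over the data, in homogeneous lattice models.

For $d\ge3$ a sweep of the pair is therefore, after the burn-in, worth a fixed fraction of an independent sample for every linear function. For $d=2$, consider estimating the whole mean image with $T\ge L^2$. The variance per pixel is at least of order $L^2/T$ for the single chain, and $\mathcal O((\log L)^2/T)$ on average for the pair.

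For linear $f$, the theorem covers Bayesian smoothing with data generated from the model. Let $\psi_e(s;\eta_e)=\psi_e^0(s-\eta_e)$, and divide the terms invariantly into prior terms and observations. Prior terms have $\eta_e=0$. Observations are $\eta_e=a_e^\top x^*-\varepsilon_e$, where $x^*$ is drawn from the prior and the errors are independent with densities proportional to $e^{-\psi_e^0}$. Translating $x$ by $x^*$ leaves the variances unchanged and replaces $\eta$ by $\eta-Ax^*$. The law of this vector is invariant and $\lambda$-strongly log-concave on a subspace. It is therefore a $\lambda^{-1/2}$-Lipschitz image of a standard normal law (Caffarelli, 2000).

## 4 COMPARING VARIANCES FOR ARBITRARY DATA

In this section the $\nu_e$ are fixed and subject only to (4). Let $\Pi=AQ^{-1}A^\top$, and write $\|\cdot\|_{p\to q}$ for the operator norm from $\ell^p$ to $\ell^q$.

**THEOREM 2** *Assume (2)–(4) and (9), and let $f$ be additive.*

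*(a) If $1<p\le2$ and $(1-\lambda)\|\Pi\|_{p\to p}\le1$, then for every $T\ge1$*

$$
\operatorname{Var}(\hat{\hat f})\le\frac{C\tau^{(p)}}{T}|h|^2,
\qquad \tau^{(p)}=1+\|Q^{-1}A^\top\|_{p\to2}^2 .
\tag{12}
$$

*(b) In a lattice model, for every $\lambda>0$ one can choose such a $p$ with $\tau^{(p)}=\mathcal O(L^{2-\alpha})$ for some $\alpha>0$. If $d\ge3$ and $\lambda$ is close enough to one, one can obtain $\tau^{(p)}=\mathcal O(1)$. The threshold depends only on $d$ and the stencils. The exponent $\alpha$ and the implied constants depend in addition on $\lambda$.*

Together with Proposition 1, this shows that the gain for the slowest mode of a lattice model is at least of order $L^\alpha$ when $T\ge L^2$, whatever the data.

## 5 JOINT PROPERTIES OF THE COUPLED CHAINS

For a normal target, the midpoint of the chains converges to $\mu$. In our models an approximate version of this holds on the slow modes.

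**THEOREM 3** *Put $\tau_*=\bar\tau$ under the assumptions of Theorem 1, and $\tau_*=\tau^{(p)}$ under those of Theorem 2(a). For every $t>T_0$,*

$$
\mathbb E\operatorname{Cov}(X^t+Y^t)\le C\tau_*\log(2\tau)\,I,
$$

*and hence, for every $\ell\neq0$,*

$$
\mathbb E\operatorname{Corr}(\ell^\top X^t,\ell^\top Y^t)\le-1+\frac{C\tau_*\log(2\tau)}{\tau_\ell}.
$$

Frigessi et al. (2000) approximate the gain by the reciprocal of one plus this correlation. No mixing rate appears in that expression, which suggested that the gain might not depend on mixing. By Theorems 2(b) and 3, however, the correlation itself tends to $-1$ for the slowest mode of every lattice model as $L\to\infty$. No uniqueness of a joint stationary law is needed.

## 6 GENERAL POTENTIALS AND LANGEVIN DIFFUSIONS

The role of the representation (3) is to make the site innovations additive and normal. Langevin diffusions have this property for any potential. Let

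$$
dX^t=-\nabla V(X^t)\,dt+\sqrt2\,d\mathcal B_t,\qquad
dY^t=-\nabla V(Y^t)\,dt-\sqrt2\,d\mathcal B_t,
$$

where $\mathcal B$ is a Brownian motion and each process starts in equilibrium. Define $\hat{\hat f}$ by (1) with an integral over $[T_0,T_0+T]$.

**THEOREM 4** *Let $V(x)=\sum_e\psi_e(a_e^\top x)$, where the $\psi_e$ are any $C^3$ functions with $\lambda\le\psi_e''\le1$ and $|\psi_e'''|\le\kappa$. Assume (9) and let $f$ be additive. Then the coupled diffusions satisfy (10) if the model is homogeneous, and satisfy (12) if $p$ is as in Theorem 2(a).*

## 7 CONCLUSIONS

In the models studied here, the gain from antithetic coupling is unbounded on the linear functions for which the Gibbs sampler performs worst. The usual remedies for critical slowing down alter the dynamics, as in overrelaxation (Barone & Frigessi, 1989) and multigrid Monte Carlo (Goodman & Sokal, 1989). Here each chain remains the ordinary single site sampler.

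Craiu & Meng (2005) extended the monotone theory to more than two chains. Nüsken & Pavliotis (2019) studied couplings adapted to a given function, and Piponi, Hoffman & Sountsov (2020) exploited approximate symmetry in Hamiltonian Monte Carlo. The closest quantitative result we know is that of Farell (2026), who bounds the variance ratio for linear functions of the final states of antithetic Langevin chains. That bound is proportional to the dimension and to the inverse fourth power of the convexity constant, so it deteriorates as mixing slows. We know of no earlier proof, for asymmetric targets, of a gain that grows with the relaxation time.

The proof borrows from several sources. That gradient fields evolve linearly on large scales is known from Giacomin, Olla & Spohn (2001), building on Helffer & Sjöstrand (1994) and Naddaf & Spencer (1997). Armstrong & Dario (2022) give a quantitative theory for the nearest neighbour Langevin dynamics. Our sensitivity estimates follow the approach of Gloria & Otto (2011). The use of stationarity for second moments is as in Delmotte & Deuschel (2005), and the passage to fourth moments is the idea of Marahrens & Otto (2015). We apply these arguments to an auxiliary, well conditioned diffusion, which removes the need for a maximum principle or heat kernel bounds. Theorem 2 uses the perturbation argument of Meyers (1963). Subtracting a multiple of the score, as in Lemma 3, is the control variate of Mira, Solgi & Imparato (2013), although we never compute its coefficient.

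The results have limits. The coupling does not speed up convergence to equilibrium, and the burn-in (9) is still of order $\tau\log\tau$. Some restriction on $f$ is necessary, since the square of a slow mode of a centred normal target gains nothing. Our constant in Theorem 1 is exponential in a power of $1/\lambda$, and we prove no matching lower bound for the pair. We make no claim for random scans, or for the Gibbs sampler applied directly to $e^{-V}$.

## A PROOFS

We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $|v|_\Omega^2=v^*\Omega v$ for a positive definite matrix $\Omega$.

### A.1 Proof of Proposition 1

By stationarity take $T_0=0$, and put $\sigma^2=\operatorname{Var}_\pi(f)$. Tilt $\pi$ by $e^{\epsilon\ell^\top x}$. The latent updates are unchanged, and each $\xi^t$ in (6) acquires mean $\epsilon\ell$. The score of the stationary path from $X^1$ to $X^{2T}$ at $\epsilon=0$ is therefore

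$$
\ell^\top(X^1-\mu)+\sum_{t=2}^{2T}\ell^\top\xi^t .
$$

Its variance is $\sigma^2+(2T-1)|\ell|^2$. Its covariance with $\hat f$ is the derivative of the tilted mean of $f$, namely $\sigma^2$. By Cauchy–Schwarz, $\operatorname{Var}(\hat f)\ge\sigma^4/(\sigma^2+2T|\ell|^2)$. Since $\sigma^2\ge\tau_\ell|\ell|^2$ by (5), this gives (7). ■

### A.2 Proof of Theorem 1

We first write $f$ as a linear function of $S$ plus a remainder. Lemmas 1 and 2 control the size of the remainder, Lemma 3 controls its sums along the Gibbs chain, and Lemma 4 handles the linear part.

*An auxiliary diffusion.* Put $u=Q^{1/2}x$ and $B=AQ^{-1/2}$, with rows $b_e^\top$. Then $B^\top B=I$. As a function of $u$, $V$ has Hessian

$$
H(u)=B^\top\operatorname{diag}\big(\psi_e''(b_e^\top u)\big)B,\qquad\lambda I\le H\le I .
$$

Let $dU_t=-\nabla_uV(U_t)\,dt+\sqrt2\,d\mathcal B_t$. Define $J_{s,t}$ by $\partial_tJ_{s,t}=-H(U_t)J_{s,t}$ and $J_{s,s}=I$, and set

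$$
K_{s,t}=BJ_{s,t}B^\top,\qquad \Delta_t=\operatorname{diag}\big(\chi_e'(b_e^\top U_t)\big).
$$

Both $J_{s,t}$ and $K_{s,t}$ have norm at most $e^{-\lambda(t-s)}$. The $n\times m$ matrix

$$
N(u)=\int_0^\infty\mathrm E\big(J_{0,t}^\top B^\top\Delta_t\mid U_0=u\big)\,dt
$$

therefore has norm at most $1/\lambda$. The field $Nh$ is the gradient of $\int_0^\infty\{\mathrm E(f(U_t)\mid U_0=u)-\mathrm Ef\}\,dt$, which solves Poisson's equation for $f$. Hence

$$
f-\mathrm Ef=(Nh)^\top\nabla_uV-\operatorname{div}_u(Nh).
\tag{13}
$$

With $u$ in equilibrium, define the quadratic form

$$
\mathcal Q(h)=\mathbb E\,|Q^{-1/2}(N-\mathbb EN)h|^2+\mathbb E\,\|Q^{-1/2}\nabla_u(Nh)\|_F^2 .
$$

For a matrix $D$, let $\mathcal Q(D)$ be the sum of $\mathcal Q$ over its columns. We need this form both for the given functions $\chi_e$ and for $\chi_e(s)=s$. Let $\Theta$ be the larger of the two top eigenvalues.

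*Sensitivity.* Write $\eta$ as a $\kappa$-Lipschitz function of a standard normal vector $\omega$. For fixed data, $\omega$ is absent. Take $\mathcal B$ two-sided, and let $U$ be the stationary solution obtained by sending the starting time to $-\infty$.

Perturb $\omega$ by $\delta\omega$, and $\mathcal B$ by a path with derivative $k\in L^2(\mathbb R)$. Convexity gives

$$
|\delta U_t|\le\int_{-\infty}^te^{-\lambda(t-s)}\big(\sqrt2|k_s|+\kappa^2|\delta\omega|\big)\,ds\le\lambda^{-1/2}\|k\|_{L^2}+\lambda^{-1}\kappa^2|\delta\omega| .
$$

So the vector $\psi''_t=(\psi''_e(b_e^\top U_t))_e$ and the diagonal of $\Delta_t$ are $\Lambda$-Lipschitz functions of $(\omega,\mathcal B)$ in the Cameron–Martin norm, for some $\Lambda=\Lambda(\lambda,\kappa)\ge\kappa$. They are also $\Lambda$-Lipschitz functions of $U_0$ when the data and the subsequent noise are fixed.

Bounded functionals that are Lipschitz in the Cameron–Martin norm have a Sobolev gradient, and satisfy

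$$
\mathbb E(g-\mathbb Eg)^2\le\mathbb E|\nabla g|^2,\qquad\operatorname{Ent}(g^2)\le2\,\mathbb E|\nabla g|^2 ;
\tag{14}
$$

see Bogachev (1998, Chapter 5).

For matrices $D,D'$ with $m$ rows $D_e,D'_e$, write

$$
[D]=\Big(\sum_e|D_e|^4\Big)^{1/4},\qquad[D,D']=\Big(\sum_e|D_e|^2|D'_e|^2\Big)^{1/2}\le[D][D'] .
$$

The linear map $w\mapsto D^\top\operatorname{diag}(w)D'$ has Hilbert–Schmidt norm $[D,D']$. Composing it with an operator of norm at most $\Lambda$ multiplies this by at most $\Lambda$. We apply this observation to Duhamel's formula

$$
\delta K_{0,t}=-\int_0^tK_{s,t}\operatorname{diag}(\delta\psi''_s)K_{0,s}\,ds .
\tag{15}
$$

Let $D_*=BQ^{-1/2}$, so that $\|D_*\|_F^2=n\bar\tau$, and let $\Xi_t=D^\top\Delta_tK_{0,t}D_*$. The gradient of $\Xi_t$, with respect to either $(\omega,\mathcal B)$ or $U_0$, has Hilbert–Schmidt norm at most

$$
\Upsilon_t=\Lambda[D,K_{0,t}D_*]+\Lambda\int_0^t[K_{s,t}^\top\Delta_tD,\;K_{0,s}D_*]\,ds .
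\tag{16}
$$

Now $Q^{-1/2}N(U_0)D=\int_0^\infty\mathbb E(\Xi_t^\top\mid U_0,\eta)\,dt$. Use the inequalities of Jensen and Minkowski, together with (14) for the first part of $\mathcal Q$ and differentiation in $U_0$ for the second. This gives

$$
\mathcal Q(D)^{1/2}\le2\int_0^\infty(\mathbb E\Upsilon_t^2)^{1/2}\,dt .
\tag{17}
$$

To bound the right side we need fourth moments. The next lemma is a version of an inequality of Marahrens & Otto (2015). Its norms are those of $L^q(\mathbb P)$.

**LEMMA 1** *If $\zeta\ge0$ is a bounded Lipschitz functional as above and $\delta>0$, then*

$$
\|\zeta\|_4\le e^{2/\delta^2}\|\zeta\|_2+\delta\|\nabla\zeta\|_4 .
$$

PROOF OF LEMMA 1 Normalize $\|\zeta\|_4=1$. By (14),

$$
\operatorname{Ent}(\zeta^4)\le8\,\mathbb E(\zeta^2|\nabla\zeta|^2)\le8\|\nabla\zeta\|_4^2 .
$$

Jensen's inequality under the measure $\zeta^4\,d\mathbb P$ gives $\log\mathbb E\zeta^2\ge-\frac12\operatorname{Ent}(\zeta^4)$. Hence $\|\zeta\|_2\ge\exp(-2\|\nabla\zeta\|_4^2)$. So either $\delta\|\nabla\zeta\|_4\ge1$ or $e^{2/\delta^2}\|\zeta\|_2\ge1$. ■

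**LEMMA 2** *In a homogeneous model, $\Theta\le C\bar\tau$.*

PROOF OF LEMMA 2 Call a nonrandom matrix $D$ invariant if $DD^\top$ commutes with the permutations of the terms given by the group. The matrix $D_*$ is invariant. For invariant $D$ put

$$
D(t)=K_{0,t}\Delta_0D,\qquad\zeta_e(t)=|D(t)_e|,\qquad\phi_D(t)=\big(\mathbb E[D(t)]^4\big)^{1/4}.
$$

We claim that

$$
[D]+\int_0^\infty\phi_D(t)\,dt\le Cn^{-1/4}\|D\|_F .
\tag{18}
$$

An orbit of terms touches every site in some orbit of sites, and each term touches at most $r$ sites. So every orbit of terms has at least $n/r^2$ elements. The group preserves the joint law of $(\eta,U)$ and acts on $K_{0,t}$ and $\Delta_0$ by conjugation. Hence $\mathbb E\zeta_e(t)^2$ is constant on orbits. Since $\sum_e\zeta_e(t)^2\le e^{-2\lambda t}\|D\|_F^2$,

$$
\sum_e\|\zeta_e(t)\|_2^4\le\frac{r^2}{n}e^{-4\lambda t}\|D\|_F^4 .
\tag{19}
$$

In the same way $[D]^4\le r^2\|D\|_F^4/n$.

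Let $1_e$ denote the $e$-th unit vector. By (15),

$$
|\nabla\zeta_e(t)|\le\Lambda[K_{0,t}^\top1_e,D]+\Lambda\int_0^t[K_{s,t}^\top1_e,D(s)]\,ds .
$$

For any $m\times m$ matrix $K$, the matrix with entries $K_{ee'}^2$ has row and column sums at most $\|K\|^2$, and thus norm at most $\|K\|^2$. Consequently

$$
\sum_e[K^\top1_e,D']^4=\sum_e\Big(\sum_{e'}K_{ee'}^2|D'_{e'}|^2\Big)^2\le\|K\|^4[D']^4 .
$$

Apply Lemma 1 to each $\zeta_e(t)$, with $\delta=\lambda/(2\Lambda)$, and take the $\ell^4$ norm over $e$. With (19) and Minkowski's inequality we obtain

$$
\phi_D(t)\le Cn^{-1/4}e^{-\lambda t}\|D\|_F+\frac\lambda2\int_0^te^{-\lambda(t-s)}\phi_D(s)\,ds .
$$

The function $\phi_D$ is integrable, being at most $e^{-\lambda t}\|D\|_F$. On integrating over $t$, the last term contributes half of the left side. This proves (18).

Given the data, $U$ is stationary and reversible, and $H$ is symmetric. Reversing time on $[s,t]$ shows that $K_{s,t}^\top\Delta_t$ has the law of $K_{0,t-s}\Delta_0$. Let $\phi_*$ be $\phi_{D_*}$ computed with $\Delta_0=I$. Then (16)–(18) and Cauchy–Schwarz give

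$$
\mathcal Q(D)^{1/2}\le2\Lambda\Big([D]+\int_0^\infty\phi_D\Big)\int_0^\infty\phi_*\le Cn^{-1/2}\|D\|_F\|D_*\|_F=C\bar\tau^{1/2}\|D\|_F .
$$

The form $\mathcal Q$ is invariant under the group, so the orthogonal projection $D$ onto its top eigenspace is invariant. For this $D$, the ratio $\mathcal Q(D)/\|D\|_F^2$ is the top eigenvalue. ■

We return to the Gibbs sampler. The process $W^t=(X^{t-1},Z^t)$, $t\ge1$, is a stationary Markov chain with law $\pi$. The next two lemmas do not use homogeneity.

**LEMMA 3** *For $f$ as in (8), let $c=\mathbb E\operatorname{Cov}_\pi(x,f)$ and $F_h=f-\mathrm Ef-c^\top S$. Then $c^\top Qc\le|h|^2/\lambda^2$. For every finitely supported nonrandom sequence $h_t$ in $\mathbb R^m$,*

$$
\mathbb E\Big(\sum_{t\ge1}F_{h_t}(W^t)\Big)^2\le C(1+\Theta)\sum_{t\ge1}|h_t|^2 .
$$

PROOF OF LEMMA 3 Multiply (13) by $u$ and integrate by parts. This gives $c=Q^{-1/2}\mathbb ENh$, and hence the first assertion.

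Put $v(x)=Q^{-1/2}(N-\mathbb EN)h$. In the coordinates $x$, (13) reads $f-\mathrm Ef=(v+c)^\top\nabla V-\operatorname{div}v$. Since $\nabla V-S=A^\top(z-\mathrm E(z\mid x))$,

$$
F_h=\sum_i\varphi_i+\sum_e\varphi_e,\qquad
\varphi_i=v_iS_i-\partial_iv_i,\qquad
\varphi_e=(BNh)_e\big(z_e-\mathrm E(z_e\mid x)\big).
$$

Number all $n+m$ components by $j$, sites first. Let $P_j$ be conditional expectation given all components except $j$. It is an orthogonal projection in $L^2(\pi)$, whose norm and inner product we use for the rest of this proof.

Given the other components, $S_i$ is $x_i$ minus its conditional mean, and is standard normal. Gaussian integration by parts gives $P_i\varphi_i=0$ and $\|\varphi_i\|^2=\|v_i\|^2+\|\partial_iv_i\|^2$. Also $P_e\varphi_e=0$, and $\sum_e\|\varphi_e\|^2\le|h|^2/\lambda^2$ by (4).

Sparsity and the unit diagonal give $\|Q\|\le r$, so $\|\nabla_xv\|_F^2\le r\|Q^{-1/2}\nabla_u(Nh)\|_F^2$. Moreover $\mathrm E(SS^\top)=Q$, and $\operatorname{Var}_\pi(f)\le|h|^2/\lambda$ by the Brascamp–Lieb inequality. With $\rho(h)=\sum_j\|\varphi_j\|^2$, we conclude that

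$$
\mathbb E\rho(h)\le C(1+\Theta)|h|^2,\qquad\|F_h\|^2\le C|h|^2 .
\tag{20}
$$

The transition operator of $W^t$ is $P=P_1\cdots P_{n+m}$. Put $\mathcal E(g)=\|g\|^2-\|Pg\|^2$. We use the following form of the detectability lemma, with the proof of Anshu, Arad & Vidick (2016):

$$
\sum_j\|(I-P_j)Pg\|^2\le r^4\mathcal E(g).
\tag{21}
$$

Write $k\sim j$ if $P_k$ and $P_j$ do not commute. Conditionally independent components give commuting projections, so each $j$ has at most $r^2$ such neighbours. Let $g^{(k)}=P_k\cdots P_{n+m}g$ and $d_k=\|g^{(k+1)}-g^{(k)}\|$, where $g^{(n+m+1)}=g$. Then $\sum_kd_k^2=\mathcal E(g)$ and $(I-P_j)g^{(j)}=0$. For $k<j$,

$$
\|(I-P_j)g^{(k)}\|\le\|(I-P_j)g^{(k+1)}\|+d_k1_{[k\sim j]} .
$$

Thus $\|(I-P_j)Pg\|\le\sum_{k\sim j}d_k$, and (21) follows by Cauchy–Schwarz.

Since $P_j\varphi_j=0$, (21) implies

$$
\langle F_h,Pg\rangle=\sum_j\langle\varphi_j,(I-P_j)Pg\rangle\le r^2\rho(h)^{1/2}\mathcal E(g)^{1/2}.
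\tag{22}
$$

Define $g_t=F_{h_t}+Pg_{t+1}$, with $g_t=0$ for large $t$. Then

$$
\sum_{t\ge1}F_{h_t}(W^t)=g_1(W^1)+\sum_{t\ge2}\big(g_t(W^t)-Pg_t(W^{t-1})\big).
$$

The summands on the right are orthogonal, so the second moment given the data is $\mathcal V=\|g_1\|^2+\sum_{t\ge2}\mathcal E(g_t)$. Regrouping and using (22),

$$
\mathcal V=\sum_{t\ge1}\big(\|F_{h_t}\|^2+2\langle F_{h_t},Pg_{t+1}\rangle\big)\le\sum_t\|F_{h_t}\|^2+2r^2\Big(\sum_t\rho(h_t)\Big)^{1/2}\mathcal V^{1/2}.
$$

Hence $\mathcal V\le2\sum_t\|F_{h_t}\|^2+4r^4\sum_t\rho(h_t)$. Average over the data and apply (20). ■

Let $\Omega=(\mathbb E\Sigma)^{-1}$. This matrix is nonrandom, and $\lambda Q\le\Omega\le Q$ by (5). Put $G=I-M^{-1}\Omega$ and $\epsilon=\lambda/(r^2\tau)$.

**LEMMA 4** *We have $|Gv|_\Omega^2\le e^{-\epsilon}|v|_\Omega^2$ for all $v$. Let $\ell_t$, $t\in\mathbb Z$, be a finitely supported sequence in $\mathbb R^n$, and let $c_t$ vanish for large $t$ and satisfy*

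$$
M^\top c_t=\ell_t+(M^\top-\Omega)c_{t+1}.
\tag{23}
$$

*Then $\sum_t|c_t|_\Omega^2\le16r^2\sum_t|\ell_t|_{\Omega^{-1}}^2$. If only one $\ell_t=\ell$ is nonzero, then also $\sum_t|c_t|_\Omega^2\le C\log(2\tau)|\ell|^2$.*

PROOF OF LEMMA 4 We have $M+M^\top=Q+I$. Also $\|M\|\le r$, because the entries of $M$ are dominated by those of $|A|^\top|A|$, where $|A|$ is the entrywise absolute value. With $w=M^{-1}\Omega v$,

$$
|v|_\Omega^2-|Gv|_\Omega^2=w^\top(I+Q-\Omega)w\ge|w|^2\ge r^{-2}|\Omega v|^2\ge\epsilon|v|_\Omega^2 .
$$

This is the first assertion. Since $M^\top-\Omega=G^\top M^\top$, it also shows that $c_t$ decays geometrically as $t\to-\infty$.

For $|\theta|\le\pi$ put $v=\sum_tc_te^{-it\theta}$ and $y=\sum_t\ell_te^{-it\theta}$. Write $s_0=\sin(\theta/2)$ and $s_1=\cos(\theta/2)\ge0$. Equation (23) becomes

$$
\big(-2is_0(M^\top-\Omega/2)+s_1\Omega\big)v=e^{-i\theta/2}y .
$$

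The number $v^*(M^\top-\Omega/2)v$ has real part at least $|v|^2/2$, and imaginary part at most $r|v|^2$ in modulus. Multiply the equation by $v^*$. The imaginary part and then the real part give

$$
|s_0||v|^2\le|v^*y|,\qquad s_1|v|_\Omega^2\le(1+2r)|v^*y| .
$$

As $|v|_\Omega^2\le r|v|^2$ and $|s_0|+s_1\ge1$, it follows that $|v|_\Omega^2\le4r|v^*y|$. Now use either $|v^*y|\le|v|_\Omega|y|_{\Omega^{-1}}$ or $|v|\le|y|/|s_0|$. This yields

$$
|v|_\Omega^2\le\min\big\{16r^2|y|_{\Omega^{-1}}^2,\;4r|y|^2/|s_0|\big\}.
$$

Both remaining assertions follow from Parseval's identity. For the last one we use $|y|=|\ell|$ and $\Omega^{-1}\le(\tau/\lambda)I$. ■

PROOF OF THEOREM 1 Put $R(x,z)=\Omega(x-\mu)-S(x,z)$. For a nonrandom vector $c$, the linear function $(\Omega c)^\top x$ has averaged covariance $c$ with $x$. Its weights $h=AQ^{-1}\Omega c$ satisfy $|h|^2\le|c|_\Omega^2$, and its remainder $F_h$ is $c^\top R$. So Lemma 3 gives, for nonrandom $c_t$ vanishing for large $t$,

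$$
\mathbb E\Big(\sum_{t\ge1}c_t^\top R(W^t)\Big)^2\le C(1+\Theta)\sum_{t\ge1}|c_t|_\Omega^2 .
\tag{24}
$$

*Linear functions.* Let $f=\ell^\top x$. Take $\ell_t=\ell$ for $T_0<t\le T_0+T$ and $\ell_t=0$ otherwise, and define $c_t$ by (23). Recursion (6) can be written

$$
M(X^t-\mu)=(M-\Omega)(X^{t-1}-\mu)+\xi^t+R(W^t).
$$

Summation by parts gives

$$
\sum_{t\ge1}\ell_t^\top(X^t-\mu)=\sum_{t\ge1}c_t^\top\xi^t+\sum_{t\ge1}c_t^\top R(W^t)+\sum_{t\ge1}\ell_t^\top G^t(X^0-\mu).
\tag{25}
$$

By (24) and Lemma 4, the second sum on the right has second moment at most $C(1+\Theta)T|\ell|_{\Omega^{-1}}^2$. For the third, Lemma 4 and duality give

$$
\mathbb E\big(\ell^\top G^t(X^0-\mu)\big)^2=|(G^\top)^t\ell|_{\Omega^{-1}}^2\le e^{-\epsilon t}|\ell|_{\Omega^{-1}}^2 .
\tag{26}
$$

By Cauchy–Schwarz and (9), the third sum has second moment at most

$$
T\epsilon^{-1}e^{-\epsilon T_0}|\ell|_{\Omega^{-1}}^2\le r^2\lambda^{-1}T|\ell|_{\Omega^{-1}}^2 .
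$$

The chain $Y^t$ satisfies (25) with the same $c_t$ and with $-\xi^t$ in place of $\xi^t$. When the two identities are added, the first sums cancel. Each remaining sum involves only one chain and has just been bounded. Since $\Omega^{-1}\le\lambda^{-1}Q^{-1}$,

$$
\mathbb E\operatorname{Var}(\hat{\hat f})\le\frac{C(1+\Theta)}{T}\,\ell^\top Q^{-1}\ell .
\tag{27}
$$

*Additive functions.* With $c$ and $F_h$ as in Lemma 3,

$$
f(X^t)-\mathrm Ef=F_h(W^{t+1})-c^\top R(W^{t+1})+(\Omega c)^\top(X^t-\mu).
$$

Apply Lemma 3 to the first term and (24) to the second, separately for each chain. Apply (27) to the third, for which $\ell=\Omega c$ satisfies $\ell^\top Q^{-1}\ell\le|c|_\Omega^2\le|h|^2/\lambda^2$. The result is

$$
\mathbb E\operatorname{Var}(\hat{\hat f})\le\frac{C(1+\Theta)}{T}|h|^2 .
\tag{28}
$$

Lemma 2 now gives (10), and (11) follows from (5) and (7). ■

### A.3 Proof of Theorem 2

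(a) The bound (28) does not use homogeneity, so it suffices to bound $\Theta$. Fix $s$ and $e$, put $\lambda_0=(1+\lambda)/2$, and solve

$$
\dot w(t)=-\lambda_0w(t)+\operatorname{diag}(\lambda_0-\psi''_{s-t})\,\Pi w(t),\qquad w(0)=1_e,\quad0\le t\le s .
$$

Since $\Pi=BB^\top$ and $B^\top B=I$, we have $B^\top\dot w=-H(U_{s-t})B^\top w$. Hence $B^\top w(s)=J_{0,s}^\top b_e$.

The diagonal matrix has entries at most $(1-\lambda)/2$ in modulus. Gronwall's inequality and the assumption on $p$ give $\|w(s)\|_{\ell^p}\le e^{-\lambda s/2}$. Therefore

$$
|(K_{0,s}D_*)_e|=|Q^{-1}A^\top w(s)|\le\|Q^{-1}A^\top\|_{p\to2}\,e^{-\lambda s/2}.
$$

Insert this in (16) with $D=h$, using $[D,D']\le\|D\|_F\max_e|D'_e|$. We get

$$
\Upsilon_t\le C\|Q^{-1}A^\top\|_{p\to2}\,|h|\,e^{-\lambda t/2}.
$$

By (17), $1+\Theta\le C\tau^{(p)}$.

(b) Here constants may also depend on $d$, the stencils and $p$. Let $\sigma(k)$ be the vector of Fourier symbols of the forms attached to a site. On $[-\pi,\pi]^d$,

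$$
|\sigma(k)|\asymp|k|+L^{-1},\qquad|\partial^\beta\sigma(k)|\le C_\beta(|k|+L^{-1})^{1-|\beta|}.
$$

The symbol $\sigma\sigma^*/|\sigma|^2$ of $\Pi$ is thus smooth and periodic, with derivatives bounded by $C_\beta|k|^{-|\beta|}$ uniformly in $L$. Such multipliers are bounded on $\ell^p((\mathbb Z/L\mathbb Z)^d)$, uniformly in $L$, for each $1<p<\infty$. This is Mikhlin's theorem combined with the transference theorems of de Leeuw (1965) and Jodeit (1970).

It follows that any given $p\in(1,2)$ is admissible in (a) when $\lambda$ is close enough to one. Moreover $\|\Pi\|_{2\to2}=1$. By Riesz–Thorin interpolation, for any given $\lambda$ all $p$ close enough to two are admissible, uniformly in $L$.

Let $\tau_k=|\sigma(k)|^{-2}$ be the relaxation times, and put $s=p/(2-p)$. The inequalities of Hölder and Hausdorff–Young give

$$
|Q^{-1}A^\top w|^2\le\frac1n\sum_k\tau_k|\hat w(k)|^2\le\Big(\frac1n\sum_k\tau_k^s\Big)^{1/s}\|w\|_{\ell^p}^2 .
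$$

The power mean on the right is $\mathcal O(L^{2-d/s})$ if $s>d/2$, and $\mathcal O(1)$ if $s<d/2$. For the first assertion take $p$ close to two. For the second take $p$ close to one, so that $s<3/2$. ■

### A.4 Proof of Theorem 3

In both cases $1+\Theta\le C\tau_*$. Use (25) with a single nonzero $\ell_t=\ell$. By (24) and the last assertion of Lemma 4, the second sum has second moment at most $C\tau_*\log(2\tau)|\ell|^2$. By (26) and (9), the third has second moment at most $|\ell|^2/\lambda$. The first sum cancels between the chains, which proves the covariance bound. Finally,

$$
1+\operatorname{Corr}(\ell^\top X^t,\ell^\top Y^t)=\frac{\operatorname{Var}(\ell^\top(X^t+Y^t))}{2\,\ell^\top\Sigma\ell},
$$

and $\ell^\top\Sigma\ell\ge\tau_\ell|\ell|^2$. ■

### A.5 Proof of Theorem 4

The bounds (5), the identity (13) and both bounds on $\Theta$ use only the stated properties of the $\psi_e$. It remains to prove (28) for the diffusions.

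Take $S=\nabla V$. With $v$ as in the proof of Lemma 3, we now have $F_h=v^\top\nabla V-\operatorname{div}v$, so that $\langle F_h,g\rangle=\mathrm E(v^\top\nabla g)$. Let $h_t$, $t\ge0$, be bounded with compact support, and let $v_t$ be the corresponding fields. Let $P^t$ be the Langevin semigroup and put $g_t=\int_t^\infty P^{s-t}F_{h_s}\,ds$. The Markov property and the energy identity for $g_t$ give

$$
\mathcal V:=\mathrm E\Big(\int_0^\infty F_{h_t}(X^t)\,dt\Big)^2=2\int_0^\infty\langle F_{h_t},g_t\rangle\,dt=\|g_0\|^2+2\int_0^\infty\|\nabla g_t\|^2dt .
$$

By Cauchy–Schwarz, $\mathcal V\le2\int\|v_t\|^2dt$. Hence $\mathbb E\mathcal V\le2\Theta\int|h_t|^2dt$, which replaces Lemma 3 and (24).

The dynamics read $dX^t=\{-\Omega(X^t-\mu)+R(X^t)\}\,dt+\sqrt2\,d\mathcal B_t$. With $c_t=\int_t^\infty e^{-\Omega(s-t)}\ell_s\,ds$, the analogue of (25) is

$$
\int_0^\infty\ell_t^\top(X^t-\mu)\,dt=\sqrt2\int_0^\infty c_t^\top d\mathcal B_t+\int_0^\infty c_t^\top R(X^t)\,dt+\int_0^\infty\ell_t^\top e^{-\Omega t}(X^0-\mu)\,dt .
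$$

Young's inequality in each eigendirection of $\Omega$ gives $\int|c_t|_\Omega^2\,dt\le\int|\ell_t|_{\Omega^{-1}}^2\,dt$. Since $\Omega\ge(\lambda/\tau)I$, the bound (26) holds with $e^{-\Omega t}$ in place of $G^t$. The stochastic integrals cancel between the two diffusions, and (27) and (28) follow as before. ■
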